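# The Gabor wavelets of the cortical equation: a sharp parabolic law for its leading eigenfunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far one prediction of the theory of Poggio, Mutch, Leibo, Rosasco and Tacchetti can be pushed: that Hebbian learning through circular Gaussian apertures of different sizes yields a family of Gabor wavelets. We model the tuning of a cell by a *leading* (top even or top odd) eigenfunction of their cortical equation. The input may have any power spectrum whose local power vanishes at high frequencies.

Part I proves a lower bound. Let $n_x$ and $n_y$ be the width and length of the Gabor envelope, multiplied by the frequency. Suppose that decreasing apertures produce one octave of a Gabor wavelet bank with a fixed overlap between neighbors, the fit being measured in $L^2$ and in root-mean-square widths. Then, as the fitting error tends to zero and $n_x\to\infty$,
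$$n_y\ \ge\ (\sqrt2-o(1))\,n_x^2 .$$
In one dimension such banks cannot be learned at all in this limit.

Part II treats power-law spectra. For them it proves a non-asymptotic inequality between size and bandwidth that assumes no Gabor shape.

Part III shows that the law is sharp: every constant above $\sqrt2$ is attained by explicit power-law spectra. It also shows that the overlap hypothesis is needed.

## 1 Summary

In the theory of [9], a simple cell sees a stationary input through a Gaussian aperture, and Hebbian learning tunes it to a top eigenvector of what it sees. The theory predicts that the tunings are Gabor-like, and that cells with different apertures have tunings that are dilates of one another. The second prediction is a strong constraint, because one spectrum has to serve all the apertures.

The mechanism is as follows. When the aperture shrinks, the mean square radius of the leading eigenfunction decreases. We show that it must decrease by a definite amount each time the preferred frequency moves by one bandwidth. A narrowly tuned family crosses many bandwidths per octave, while its mean square radius falls only by a factor of four. The radius must therefore be large to begin with. Since the bandwidth fixes the width of the envelope, the envelope has to be long.

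For leading eigenfunctions, in the limit of narrow tuning and accurate fits, this gives the following picture:

- in an overlapping bank, the aspect ratio $n_y/n_x$ is at least about $\sqrt2\,n_x$ (Theorem 1);
- in such a bank the two widths cannot both stay comparable to the aperture, even if the fit is only in least squares (Corollary 1);
- above the threshold, a suitable spectrum gives exact dilates and Gabor-like quadrature pairs (Theorem 3);
- round envelopes become possible when neighboring channels are about $\sqrt{\log n_x}$ bandwidths apart (Theorem 4).

## 2 Introduction

Oja's rule converges to the top eigenvector of the input covariance [8]. Linsker [6], MacKay and Miller [7], and Yuille, Kammen and Cohen [15] showed how center-surround cells, oriented cells and quadrature pairs arise from particular covariances under Hebbian rules. Poggio et al. [9, §§4.3–4.5], [10] added a claim about a whole population: the wavelength is proportional to the size of the envelope, as for wavelets. Their evidence is an approximate calculation, simulations, and a comparison with measured values of $(n_x,n_y)$ such as those of [14]. We know of no earlier result that says which shapes are possible when the spectrum is left free.

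The cortical operator is a localization operator in the sense of Daubechies [3]. Known inverse results for such operators [1, 12] prescribe an eigenfunction at one fixed window, whereas our constraint comes from varying the window. Barbieri, Citti and Sarti [2] bound the shape index of isotropic Gabor filters by an uncertainty principle that does not involve learning.

Three ideas are borrowed from quantum mechanics. The aperture plays the role of a mass, and the monotonicity of the radius is the analogue of the concavity of a ground state energy in the inverse mass. The identities of Part II are analogues of virial theorems and sum rules; see [11] for these tools. The main example of Part III uses the adiabatic approximation familiar from thin domains [5].

### 2.1 Plan of the paper

Part I derives an exact inequality between the eigenfunctions at two apertures, from which the spectrum has been eliminated, and deduces the lower bound. Part II uses the additional symmetry of power laws. Part III gives the two constructions.

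## 3 Part I: A lower bound for all spectra

**Summary of Part I.** *The covariance commutes with translations. Translates of one cell's tuning therefore give trial functions for another cell, and their energies can be computed without knowing the spectrum. Two well-chosen neighbors in a bank yield the parabolic law.*

### 3.1 Preliminaries: spectra, apertures and banks

We write $p=(x,y)$. Norms are $L^2$ norms and the Fourier transform is unitary.

**Definition 1.** *A* spectrum *is an even, locally finite, positive measure $\mu$ on $\mathbb R^2$ whose mass in the unit disc around $\omega$ tends to $0$ as $|\omega|\to\infty$. Its covariance $T$ is given by $\widehat{Tw}=\hat w\,\mu$. The* aperture *of width $\tau^{-1/2}$ is $a_\tau(p)=e^{-\tau|p|^2/2}$. The* cortical equation *is*
$$K_\tau\psi=\lambda\psi,\qquad K_\tau=a_\tau Ta_\tau .$$

This is equation (19) of [9]. Every finite even positive measure is a spectrum, and dilations preserve the class.

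**Lemma 1.** *$K_\tau$ is compact and positive semidefinite. Each eigenfunction with $\lambda>0$ is $a_\tau$ times a function with bounded derivatives of all orders.*

*Proof.* We have $\widehat{a_\tau\psi}=N*\hat\psi$ for a Gaussian probability density $N$. By Jensen's inequality, $0\le\langle\psi,K_\tau\psi\rangle\le\sup(N*\mu)\|\psi\|^2$. Split $\mu$ at a large radius. The inner part gives a trace class operator and the outer part an operator of small norm, so $K_\tau$ is compact.

For an eigenfunction put $w=a_\tau\psi$. Then $\hat w$ is bounded and $\lambda|\hat w|\le N*N*(|\hat w|\mu)$. Let $H_L=\sup_\omega e^{\min(|\omega|,L)}|\hat w(\omega)|$. The same splitting gives $H_L\le C+H_L/2$, with $C$ independent of $L$. So $\hat w$ decays exponentially, and $\psi=\lambda^{-1}a_\tau Tw$ has the stated form. □

The operator preserves real functions and parity under $p\mapsto-p$. A **leading eigenfunction** is a real unit eigenfunction whose eigenvalue is positive and largest within its parity class. The Fourier kernel of $K_\tau$ is strictly positive when $\mu\ne0$. By the Perron–Frobenius theorem, the top eigenfunction, which Oja's rule selects, is thus the leading even one.

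**Definition 2.** *Fix a shape $(n_x,n_y)$ and a phase $\varphi\in\{0,\pi/2\}$. The Gabor wavelet of frequency $k$ is the unit vector*
$$g\propto\exp\Big(-\frac{x^2}{2\sigma_x^2}-\frac{y^2}{2\sigma_y^2}\Big)\cos(kx+\varphi),\qquad\sigma_x=\frac{n_x}k,\quad\sigma_y=\frac{n_y}k .$$
*A* bank of spacing $\eta$ *consists of the wavelets $g_0,\dots,g_M$ with frequencies $k_j=k_0e^{jh}$, where $h=\eta/n_x$ and $M=\lceil h^{-1}\log2\rceil$.*

A bank covers one octave. For large $n_x$ its neighboring members have correlation about $e^{-\eta^2/4}$, so a fixed spacing means a fixed overlap.

**Definition 3.** *A unit vector $\psi$* fits $g$ with accuracy $\epsilon$ *if*
$$\|\psi-g\|\le\epsilon,\qquad\|x\psi\|\le(1+\epsilon)\|xg\|,\qquad\|y\psi\|\le(1+\epsilon)\|yg\| .\tag{1}$$
*A bank is* learned with accuracy $\epsilon$ *from $\mu$ if there are $\tau_0<\dots<\tau_M$ such that each $K_{\tau_j}$ has a leading eigenfunction $\psi_j$, of the parity of the bank, that fits $g_j$ with accuracy $\epsilon$.*

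Apart from monotonicity, no relation between aperture and frequency is assumed.

**Theorem 1 (Parabolic law).** *For every $\eta>0$ and $c<\sqrt2$ there is $\epsilon>0$ with the following property. If a bank with spacing $\eta$ and $n_x\ge1/\epsilon$ is learned with accuracy $\epsilon$ from some spectrum, then $n_y\ge c\,n_x^2$.*

### 3.2 Comparing two apertures

Let $U_bf(p)=f(p+b)$ and $\ell_b(p)=b\cdot p+|b|^2/2$. A *stencil* is a finite real combination $\phi=\sum c_bU_b$ with $c_b=c_{-b}$. Stencils are symmetric, preserve parity and commute with $T$. Define
$$E^\tau_\phi=\sum c_b\,e^{\tau\ell_b}U_b,\qquad F^\tau_\phi=-2\sum c_b\,\frac{\sinh(\tau\ell_b)}{\tau}\,U_b .\tag{2}$$
Then $a_\tau\phi a_\tau^{-1}=E^\tau_\phi$ and $a_\tau^{-1}\phi a_\tau=E^\tau_\phi+\tau F^\tau_\phi$. These two operators are formal adjoints, so $F^\tau_\phi$ is antisymmetric. We omit the superscript when it is the aperture parameter of the cell acted on.

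**Lemma 2 (Two-aperture lemma).** *Let $\psi_i,\psi_j$ be leading eigenfunctions of the same parity at $\tau_i,\tau_j$, in either order, with eigenvalues $\lambda_i,\lambda_j$. Put $r=(\tau_j-\tau_i)|p|^2-\log(\lambda_i/\lambda_j)$. For all stencils $\phi,\chi$, with $f=E_\phi\psi_i$,*
$$\int(1-e^{-r})f^2+\tau_i\langle f,F_\phi\psi_i\rangle\ \ge\ \tau_j\,\big\langle2e^{-r/2}f-E_\chi\psi_j,\ F_\chi\psi_j\big\rangle .\tag{3}$$

*Proof.* Write $a_j=a_{\tau_j}$. Let $w$ be a real Schwartz function of the given parity and put $v=a_jTw$. Cauchy–Schwarz for $T$ gives
$$\|v\|^2=\langle a_jv,Tw\rangle\le\lambda_j^{1/2}\|v\|\,\langle w,Tw\rangle^{1/2}.$$
Hence
$$Q(w):=\langle w,Tw\rangle-\lambda_j^{-1}\|a_jTw\|^2\ge0 .\tag{4}$$

Put $w_i=\lambda_i^{-1/2}a_i\psi_i$, so that $Tw_i=\lambda_i^{1/2}\psi_i/a_i$. Then
$$\phi w_i=\lambda_i^{-1/2}a_i(f+\tau_iF_\phi\psi_i),\qquad T\phi w_i=\lambda_i^{1/2}f/a_i,\qquad\lambda_j^{-1/2}a_jT\phi w_i=e^{-r/2}f .$$
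The same formulas hold for $\chi w_j$, with $r$ replaced by $0$. All integrals converge by Lemma 1.

It follows that $Q(\phi w_i)$ is the left side of (3) and that $Q(\chi w_j)=\tau_j\langle E_\chi\psi_j,F_\chi\psi_j\rangle$. The bilinear form of $Q$ on this pair is $\tau_j\langle e^{-r/2}f,F_\chi\psi_j\rangle$. Thus (3) says that $Q(\phi w_i-\chi w_j)\ge0$. □

**Lemma 3 (Tails).** *A leading eigenfunction at $\tau$ satisfies $\int e^{\tau|p|^2/4}\psi^2\le6$.*

*Proof.* Take $\phi=U_b+U_{-b}$ and $w=\lambda^{-1/2}a_\tau\psi$. By (4),
$$\|E_\phi\psi\|^2\le\langle\phi w,T\phi w\rangle\le4\langle w,Tw\rangle=4.$$
Expand the left side. By parity, each of the two squares equals $e^{-\tau|b|^2}\int e^{2\tau b\cdot p}\psi^2$. The cross term is at least $-2e^{\tau|b|^2}$. So $\int e^{2\tau b\cdot p}\psi^2\le3e^{2\tau|b|^2}$. Now average over a centered Gaussian $b$ with covariance $I/(8\tau)$. □

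In the rest of Part I, limits are taken along a sequence in which $\epsilon\to0$ and $n_x\to\infty$, with $\eta$ fixed. Everything else, including the spectrum, may vary along the sequence.

**Lemma 4 (Weighted convergence).** *Let a leading eigenfunction $\psi$ at $\tau$ fit $g$ with accuracy $\epsilon$. Let $(v,\kappa)$ be either $(|x|/\sigma_x,\ \tau\sigma_x^2)$ or $(|p|/\varrho,\ \tau\varrho^2)$, where $\varrho=\max(\sigma_x,\sigma_y)$. Then $\kappa=O(1)$, and for every fixed $B>0$,*
$$\big\|(1+v)e^{B\kappa v}(\psi-g)\big\|\to0 .$$

*Proof.* The mass of $g^2$, and hence of $\psi^2$, on $\{v>1\}$ is bounded below. So Lemma 3 gives $\kappa\le C_0$ for some constant $C_0$. It then also gives $\int e^{c\kappa v^2}(\psi-g)^2=O(1)$ for a small fixed $c>0$.

By (1),
$$\|v(\psi-g)\|^2=\|v\psi\|^2-\|vg\|^2-2\langle v^2g,\psi-g\rangle=O(\epsilon).$$
For each fixed $L$, the region $\{\kappa v\le L\}$ therefore contributes $o(1)$. On its complement $v>L/C_0$ and
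$$(1+v)^2e^{2B\kappa v}\le e^{-(cL-2-2BC_0)v}\,e^{c\kappa v^2}.$$
So the contribution of the complement tends to $0$ as $L\to\infty$, uniformly along the sequence. □

### 3.3 The cost of moving the frequency

**Lemma 5.** *Let $g,g'$ be neighbors in a bank of spacing $\eta$. Let a leading eigenfunction $\psi$ at $\tau$ fit $g$ with accuracy $\epsilon$, and let $u$ be real with $\|u-g'\|\to0$. Put*
$$\Gamma=\sup_\chi\,\langle2u-E_\chi\psi,\ F_\chi\psi\rangle ,$$
*the supremum being over stencils. Then $\liminf\Gamma/\sigma_x^2>0$. If $\tau\sigma_x^2\to0$, then $\liminf\Gamma/\sigma_x^2\ge\eta^2$.*

*Proof.* The ratio $\Gamma/\sigma_x^2$ is dilation invariant, so assume that $g$ has $\sigma_x=1$. By Lemma 4 it suffices to treat subsequences on which $\tau\to\kappa_*<\infty$ and the sign $\pm$ below is constant. Let $\gamma(x)=\pi^{-1/4}e^{-x^2/2}$ and let $Y(y)$ be the unit Gaussian factor of $g$. For a complex envelope $G(x)$ write
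$$[G]=\sqrt2\,\mathrm{Re}\big(e^{i(n_xx+\varphi)}G(x)\big)\,Y(y).$$
Then $g=(1+o(1))[\gamma]$, and $u=[e^{\pm i\eta x}\gamma]+o(1)$ in $L^2$.

Fix a real finite sum $P(\zeta)=\sum c_m\cos(b_m\zeta+\vartheta_m)$. Choose $b_m'=b_m+O(1/n_x)$ with $n_xb_m'\equiv\vartheta_m\pmod{2\pi}$, and take
$$\chi=\tfrac12\sum c_m\big(U_{(b_m',0)}+U_{(-b_m',0)}\big).$$
In the limit this stencil acts on envelopes as $P(-i\partial_x)$, which is a complex combination of translations. Let $E_P,F_P$ be given by (2) for that combination, with $\tau=\kappa_*$ (by continuity if $\kappa_*=0$).

Lemma 4 gives $E_\chi\psi=[E_P\gamma]+o(1)$ and $F_\chi\psi=[F_P\gamma]+o(1)$. By the Riemann–Lebesgue lemma,
$$\liminf\Gamma\ \ge\ \Phi(P):=\mathrm{Re}\,\big\langle2e^{\pm i\eta x}\gamma-E_P\gamma,\ F_P\gamma\big\rangle .$$

Take $P=c\sin(b\zeta)/b$ and let $b\to0$. Then $F_P\gamma\to2icx\gamma$ and $\|E_P\gamma\|=O(|c|)$. So $\Phi(P)\to\pm2c\eta e^{-\eta^2/4}+O(c^2)$, which is positive for a small $c$ of the right sign. This proves the first claim.

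If $\kappa_*=0$, then $E_P=P(-i\partial_x)$ and $F_P=x^2E_P-E_Px^2$. In the Fourier variable $\zeta$, the function $F_P\gamma$ becomes $-(P'\gamma^2)'/\gamma$. The function $e^{\pm i\eta x}\gamma$ becomes $\Lambda\gamma$, where $\Lambda=e^{\pm\eta\zeta-\eta^2/2}$. Integration by parts gives
$$\Phi(P)=\int(2\Lambda'-P')P'\gamma^2=\eta^2-\int(\Lambda'-P')^2\gamma^2 .$$
By uniqueness of Fourier transforms, the functions $P'$ are dense in real $L^2(\gamma^2d\zeta)$. This proves the second claim. □

### 3.4 Proof of the parabolic law

It suffices to show that $\liminf n_y/n_x^2\ge\sqrt2$ along every sequence of learned banks with $\epsilon\to0$ and $n_x\to\infty$.

**Step 1: choosing two neighbors.** Put $X_j=\int|p|^2\psi_j^2$. Lemma 4 gives
$$X_j=(1+o(1))\,\frac{n_x^2+n_y^2}{2k_j^2}.$$
Hence $\log(X_0/X_M)=2Mh+o(1)$. Since $Mh\ge\log2$, some consecutive pair, which we relabel $1,2$, satisfies
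$$\log(X_1/X_2)\le(2+o(1))h .$$
Dilate so that the widths of $g_1$ satisfy $\max(\sigma_x,\sigma_y)=1$. Those of $g_2$ differ by the factor $e^{-h}\to1$. By Lemma 4, $\tau_1<\tau_2=O(1)$.

Put $\Delta=\tau_2-\tau_1$ and $\bar X=\Delta^{-1}\log(\lambda_1/\lambda_2)$. For $(i,j)=(1,2)$ or $(2,1)$, the function $r$ of Lemma 2 is
$$r_i=(\tau_j-\tau_i)(|p|^2-\bar X).$$
Define
$$e_i=\int r_i\psi_i^2,\qquad R_i=e^{-r_i}-1+r_i\ \ge\ (e^{-r_i/2}-1)^2 .$$
Inequality (3) with $\phi=1$ and $\chi=0$ gives $0\le\int R_i\psi_i^2\le e_i$. Therefore $X_2\le\bar X\le X_1$, and
$$e_1+e_2=\Delta(X_1-X_2)\le(\sigma_x^2+\sigma_y^2+o(1))\,\Delta h .\tag{5}$$
In particular $\int R_1\psi_1^2\to0$, so $\|e^{-r_1/2}\psi_1-g_1\|\to0$.

**Step 2: the envelope is long.** Apply (3) with $(i,j)=(1,2)$ and $\phi=1$. The first claim of Lemma 5 gives $\tau_2\sigma_x^2=O(e_1)=O(\Delta h)$. Since $\Delta<\tau_2$,
$$\sigma_x^2=O(h).\tag{6}$$
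So eventually $\sigma_y=1$, while $\sigma_x\to0$ and $\bar X\to1/2$.

Under the density $g_i^2$, the variable $|p|^2$ now converges in law to $y^2$, where $y$ is centered normal with variance $1/2$. Note that $\mathrm{Var}(y^2)=1/2$. We also have $\Delta\to0$, since otherwise $\int R_1\psi_1^2$ would stay bounded below along a subsequence.

**Step 3: the cost of changing the aperture.** Put $\delta=\min(\Delta/\tau_2,\sqrt h)$, so that $\delta\to0$ and $\tau_i\delta\le\Delta$. In (3) take
$$\phi=1+\alpha\phi_b,\qquad\phi_b=b^{-2}\big(U_{(0,b)}+U_{(0,-b)}-2\big),$$
with $\alpha=-\delta/4$ for $i=1$ and $\alpha=\delta/4$ for $i=2$. Then $f=\psi_i+\alpha z$, where $z=E_{\phi_b}\psi_i$.

As $b\to0$, we have $E_{\phi_b}g_i\to(\partial_y+\tau_iy)^2g_i$ and $F_{\phi_b}g_i\to-(4y\partial_y+2)g_i$. Both limits hold in $L^2$ with weight $1+|p|$, uniformly along the sequence. For each fixed $b$, Lemma 4 lets us replace $g_i$ by $\psi_i$. Letting $b\to0$ slowly enough along the sequence, we get
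$$z=\big((1-\tau_i)^2y^2-(1-\tau_i)\big)g_i+o(1),\qquad F_{\phi_b}\psi_i=(4y^2-2)g_i+o(1).$$
The first relation holds with weight $1+|p|$ and the second in $L^2$. Hence $\|(1+|p|)z\|=O(1)$, and
$$\langle(|p|^2-\bar X)\psi_i,z\rangle=\tfrac12(1-\tau_i)^2+o(1),\qquad\langle z,F_{\phi_b}\psi_i\rangle=2(1-\tau_i)^2+o(1).$$

By the antisymmetry of $F_{\phi_b}$, the left side of (3) equals
$$\mathcal L_i=\int r_if^2+\tau_i\alpha^2\langle z,F_{\phi_b}\psi_i\rangle-\int R_if^2 .$$
Its three terms satisfy
$$\int r_if^2=e_i-\tfrac14\delta\Delta(1-\tau_i)^2+o(\delta\Delta),$$
$$\tau_i\alpha^2\langle z,F_{\phi_b}\psi_i\rangle\le\tfrac18\delta\Delta(1-\tau_i)^2+o(\delta\Delta),$$
$$\int R_if^2\ge\big(\tfrac14-o(1)\big)\Delta^2\ge\tfrac14\tau_i\,\delta\Delta-o(\delta\Delta).$$
The last line is Fatou's lemma: $\|f-g_i\|\to0$, and $R_i/\Delta^2\to\frac12(|p|^2-\frac12)^2$ locally uniformly. Since $(1-\tau_i)^2+2\tau_i\ge1$, we conclude that
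$$\mathcal L_i\le e_i-\big(\tfrac18-o(1)\big)\delta\Delta .\tag{7}$$

**Step 4: adding the two costs.** Taking $\chi=0$ in (3) shows that $\mathcal L_i\ge0$. This has two consequences.

First, (5) and (7) give $\delta=O(h)$. So eventually $\delta=\Delta/\tau_2$, and $\tau_1/\tau_2\to1$.

Second, $\int R_if^2$ is at most the sum of the other two terms of $\mathcal L_i$, and therefore tends to $0$. So $\|e^{-r_i/2}f-g_i\|\to0$.

Since $\tau_j\sigma_x^2\to0$, inequality (3) and the second claim of Lemma 5 now give
$$\mathcal L_i\ge(1-o(1))\,\tau_2\eta^2\sigma_x^2\qquad(i=1,2).$$
Add these two inequalities, use (5) and (7), and divide by $\Delta=\delta\tau_2$:
$$(1+o(1))\,h\ \ge\ \frac\delta4+\frac{2\eta^2\sigma_x^2}{\delta}\ \ge\ \sqrt2\,\eta\,\sigma_x .\tag{8}$$
Finally $h=\eta/n_x$ and $\sigma_x=\sigma_x/\sigma_y=n_x/n_y$. Hence $n_y\ge(\sqrt2-o(1))n_x^2$. □

### 3.5 One dimension, and least-squares fits

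The analysis in [9] starts in one dimension, and its simulations give envelopes comparable to the aperture. Neither setting allows overlapping banks with arbitrarily narrow tuning and arbitrarily good fits.

**Corollary 1.** *Fix $\eta,c_0>0$. There is $\epsilon>0$ such that the following hold for every spectrum and every bank with spacing $\eta$ and $n_x\ge1/\epsilon$.*

*(a) In the one-dimensional model, obtained by deleting $y$ from the definitions, the bank is not learned with accuracy $\epsilon$.*

*(b) In the plane, suppose that $\tau_0<\dots<\tau_M$ and that both widths of each $g_j$ are at least $c_0\tau_j^{-1/2}$. Then leading eigenfunctions at these apertures cannot satisfy $\|\psi_j-g_j\|\le\epsilon$ for all $j$.*

*Proof.* Consider a sequence of counterexamples with $\epsilon\to0$.

(a) The lemmas and the argument up to (6) apply unchanged, now with $\sigma_x=1$. This contradicts (6).

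(b) The bound $\kappa=O(1)$ in Lemma 4 uses only $L^2$ convergence. So both widths are comparable to $\tau_j^{-1/2}$, and $n_y/n_x$ is bounded. By Lemma 3, $\tau_j|p|^2$ is uniformly integrable under $\psi_j^2$. Thus $L^2$ convergence implies the width conditions in (1), with an accuracy tending to $0$. This contradicts Theorem 1. □

## 4 Part II: Power-law spectra and an exact inequality

**Summary of Part II.** *For a power-law spectrum the eigenfunctions form an exact wavelet family. A version of the parabolic law then holds with explicit constants, whatever the shape of the tuning.*

A *power-law spectrum* has density $|\omega|^{-s}H(\omega/|\omega|)$, where $0<s<2$ and $H$ is bounded, even and nonnegative. For such a spectrum a dilation conjugates $K_\tau$ to $\tau^{-s/2}K_1$. The eigenfunctions at different apertures are therefore dilates of one another.

Let $A=p\cdot\nabla+1$ be the generator of dilations. Let the *bandwidth* $B(\psi)$ be the standard deviation of $\log|\omega|$ under $|\hat\psi|^2$.

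**Theorem 2.** *Every leading eigenfunction of a power-law spectrum satisfies $\tau\,\||p|\psi\|^2=s/2$ and*
$$\big\||p|\psi\big\|^2\,\|\nabla\psi\|^2\ \ge\ 2\|A\psi\|^4-\frac{s^2}4\ \ge\ \frac1{8B(\psi)^4}-1 .\tag{9}$$

*Proof.* By dilation, take $\tau=1$. Put $X=\||p|\psi\|^2$ and $Z=\nabla^2+|p|^2$. Homogeneity gives $T(A+s/2)=(A-s/2)T$, and $T$ commutes with $\nabla^2$. Apply both relations to $a_1\psi$ and multiply by $a_1$:
$$K_1\big(A-|p|^2+\tfrac s2\big)\psi=\lambda\big(A+|p|^2-\tfrac s2\big)\psi,\qquad K_1(Z-2A)\psi=\lambda(Z+2A)\psi .$$

The operator $\mathcal C=(\lambda-K_1)(\lambda+K_1)^{-1}$ is positive semidefinite on the parity class of $\psi$. In terms of it the two relations read
$$\mathcal CA\psi=-\big(|p|^2-\tfrac s2\big)\psi,\qquad\mathcal CZ\psi=-2A\psi .$$
Pairing the first with $\psi$, and using $\mathcal C\psi=0$, gives $X=s/2$.

Integration by parts gives $\langle A\psi,\psi\rangle=0$, $\langle A\psi,|p|^2\psi\rangle=-X$ and $\langle A\psi,\nabla^2\psi\rangle=-\|\nabla\psi\|^2$. Hence
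$$\langle A\psi,\mathcal CA\psi\rangle=X,\qquad\langle Z\psi,\mathcal CZ\psi\rangle=2(\|\nabla\psi\|^2+X),\qquad\langle A\psi,\mathcal CZ\psi\rangle=-2\|A\psi\|^2 .$$
Cauchy–Schwarz for $\mathcal C$ is the first inequality in (9).

For the second, let $m$ be the mean of $\log|\omega|$ under $|\hat\psi|^2$. Integration by parts gives $\mathrm{Re}\langle A\hat\psi,(\log|\omega|-m)\hat\psi\rangle=-1/2$. So $\|A\psi\|=\|A\hat\psi\|\ge1/(2B(\psi))$. □

**Remark.** The inequality is already restrictive at moderate tuning. Take a round Gabor function with $n_x=n_y=n$. Up to exponentially small terms, the left side of (9) is $n^2+1$ and $\|Ag\|^2=n^2/2+1$. At $n=3$ the left side is about $10$, whereas the middle term exceeds $55$.

## 5 Part III: The law is sharp

**Summary of Part III.** *A power law confined to a narrow double wedge attains every constant above $\sqrt2$. A sum of separated spectral bumps evades the law by leaving gaps between the channels.*

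### 5.1 A Gaussian building block

We use the following form of Mehler's formula (see [13, §4.3.1]). For $u>0$, the operator
$$e^{-y^2/2}\exp\big(\sinh^2\!u\ \partial_y^2\big)\,e^{-y^2/2}\quad\text{on }L^2(\mathbb R)$$
has an orthonormal eigenbasis with simple eigenvalues $e^{-(2l+1)u}$, $l=0,1,\dots$. Its top eigenfunction is proportional to $e^{-y^2/(2\tanh u)}$.

Fix $0<s<1$. For $t>0$ define
$$\beta=\frac s{\sqrt{1-s^2}},\qquad\theta=\sqrt{\frac{s(1-s^2)}2},\qquad u(t)=\operatorname{arsinh}\frac\beta t,\qquad W(t)=s\log t+u(t)-u(1).$$
Then $tW'(t)=s-\tanh u(t)$ and $\tanh u(1)=s$. So $W$ has its unique minimum $W(1)=0$, with $W''(1)=2\theta^2$. Moreover $W\to\infty$ as $t\to0$ or $t\to\infty$.

### 5.2 Spectra that attain the bound

**Theorem 3.** *Fix $0<s<1$ and consider the power-law spectrum with density*
$$S_k(\omega)=|\omega_x|^{-s}\exp\big(-\beta^2k^2\omega_y^2/\omega_x^2\big).$$
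*For large $k$, the top two eigenfunctions of $K_1$ are the leading even and odd ones. Up to sign, and with an accuracy tending to $0$ as $k\to\infty$, they fit the even and odd Gabor wavelets with frequency $k$, $\sigma_x^2=\theta/k$ and $\sigma_y^2=s$. These wavelets have*
$$n_y=\sqrt{\frac2{1-s^2}}\ n_x^2 .$$
*Consequently, for every $c>\sqrt2$ and $\epsilon>0$ and all sufficiently large $n_x$, there is one spectrum from which every bank of shape $(n_x,cn_x^2)$ is learned with accuracy $\epsilon$.*

*Proof.* Multiply $S_k$ by the constant $k^se^{u(1)}$. Take the Fourier transform in $x$ only, with dual variable $\xi$. Then $K_1=e^{-x^2/2}\,m\,e^{-x^2/2}$, where $m$ acts at frequency $\xi$ by an operator $m(t)$ on $L^2(dy)$, with $t=|\xi|/k$. By §5.1 the eigenvalues of $m(t)$ are $e^{-W(t)-2lu(t)}$, so $0\le m\le1$. Let $Y_t$ be its positive unit top eigenvector, and put $\zeta=(\xi-k)/\sqrt k$.

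*The eigenvalue.* In each parity class, $K_1$ has the same nonzero eigenvalues as $m^{1/2}e^{-x^2}m^{1/2}$. Take a real unit $\rho\in C_c^\infty(\mathbb R)$. Let $v$ be a unit vector of the given parity with $\hat v(\xi)\propto\rho(\zeta)Y_t$ for $\xi>0$. Since $e^{-x^2}\ge1-x^2$, the leading eigenvalue satisfies
$$\lambda\ge\|m^{1/2}v\|^2-\|x\,m^{1/2}v\|^2=1-\frac1k\Big(\int(\rho'^2+\theta^2\zeta^2\rho^2)\,d\zeta+o(1)\Big).$$
The infimum of this oscillator energy is $\theta$. So in both parity classes
$$k(1-\lambda)\le\theta+o(1).\tag{10}$$

*The eigenfunction.* Let $\psi$ be any real unit eigenfunction of definite parity that satisfies (10), and put $w=e^{-x^2/2}\psi$. Then
$$1-\lambda=\int(1-e^{-x^2})\psi^2+\langle w,(1-m)w\rangle .$$
The first term dominates both $\|\psi-w\|^2$ and $\|xw\|^2$. For $\zeta>-\sqrt k$ put $\Psi(\zeta)=\sqrt2\,k^{1/4}\hat w(k+\sqrt k\zeta)\in L^2(dy)$. Since $w$ is real, $\int\|\Psi\|^2d\zeta=\|w\|^2\to1$, and
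$$\int\Big(\|\Psi'\|^2+k\langle\Psi,(1-m(t))\Psi\rangle\Big)d\zeta\le\theta+o(1).$$

We have $k(1-m(t))\ge k(1-e^{-W(t)})$. The right side is at least a constant times $\min(\zeta^2,k)$, and it tends to $\theta^2\zeta^2$ locally uniformly. In particular the densities $\|\Psi\|^2$ are tight.

On bounded intervals of $\zeta$, the operator $1-m(t)$ is bounded below by a positive constant on $Y_t^\perp$, and $Y_t\to Y_1$. Hence $\Psi-\rho_kY_1\to0$ in $L^2$, where $\rho_k=\langle Y_1,\Psi\rangle$.

By tightness and Rellich's theorem, $(\rho_k)$ is precompact in $L^2$. By lower semicontinuity, each limit has norm $1$ and oscillator energy at most $\theta$. Each limit is therefore a unimodular multiple of $(\theta/\pi)^{1/4}e^{-\theta\zeta^2/2}$. Parity makes $\rho_k$ real in the even case and imaginary in the odd case. So $\|{\pm\psi}-g\|\to0$ for the stated Gabor wavelet $g$.

Two orthogonal eigenfunctions cannot both approach $\pm g$. Thus, for large $k$, the two leading eigenvalues exceed all the others.

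*The widths.* Theorem 2 gives $\|y\psi\|^2\le s/2=\|yg\|^2$. For the other width use $e^{x^2/2}\psi=\lambda^{-1}mw$ and $\langle w,mw\rangle=\lambda$:
$$\|x\psi\|^2\le\|e^{x^2/2}\psi\|^2-1=\lambda^{-1}-1-\lambda^{-2}\langle w,m(1-m)w\rangle .$$
Keeping only the $Y_t$ component and bounded intervals of $\zeta$, we find
$$\liminf k\langle w,m(1-m)w\rangle\ge\int\theta^2\zeta^2\sqrt{\theta/\pi}\,e^{-\theta\zeta^2}d\zeta=\frac\theta2 .$$
With (10), this gives $\|x\psi\|^2\le(1+o(1))\,\theta/(2k)=(1+o(1))\|xg\|^2$.

Finally, $n_x^2=\theta k$ and $n_y=k\sqrt s$. For the last assertion choose $s=\sqrt{1-2/c^2}$ and $k=n_x^2/\theta$, and dilate. □

### 5.3 Round envelopes with gaps between channels

**Theorem 4.** *There is a constant $C$ such that, for every $\epsilon>0$ and all large $n$, banks of either parity with $n_x=n_y=n$ and spacing $\eta=C\sqrt{\log n}$ are learned with accuracy $\epsilon$ from a suitable spectrum. Each envelope can be taken half as wide as its aperture.*

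*Proof.* Take $s=1/4$ and $t_j=e^{jh}\in[1,3]$. After a dilation, $k_j=2nt_j$. Let $\tau_j=t_j^2$, and let the spectral density be the sum of the functions
$$S_{j,\pm}(\omega)=t_j^{-2s}\exp\big(-\beta^2|\omega\mp(k_j,0)|^2/t_j^2\big),\qquad0\le j\le M .$$
Fix $i$ and regard each $S_\nu$, $\nu=(j,\pm)$, as a Fourier multiplier. Then $K_{\tau_i}=VV^*$, where $V\big((f_\nu)_\nu\big)=\sum_\nu a_{\tau_i}S_\nu^{1/2}f_\nu$. The operator $V^*V$ has blocks $S_\nu^{1/2}a_{\tau_i}^2S_{\nu'}^{1/2}$.

Apply §5.1 in each coordinate. The top eigenvalue of the diagonal block $(j,\pm)$ is
$$t_i^{-2s}e^{-2u(1)}\,e^{-2W(t_j/t_i)} .$$
The block diagonal part of $V^*V$ therefore has a double top eigenvalue, coming from $j=i$. It is separated from the other eigenvalues by at least $ch^2$, for an absolute constant $c>0$.

The centers of distinct bumps are at least $2\eta$ apart. Each off-diagonal block has a Gaussian Fourier kernel, with Hilbert–Schmidt norm $O(e^{-c'\eta^2})$ for an absolute constant $c'>0$. There are $O(n)$ indices, so the off-diagonal part has norm $O(ne^{-c'\eta^2})$. This is $o(h^2)$ if $C$ is large.

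A self-adjoint perturbation whose norm is $o(1)$ times the gap changes the corresponding spectral projection by $o(1)$ [4]. Applying $V$, we see that the top two-dimensional spectral subspace of $K_{\tau_i}$ is within $o(1)$ of the span of $e^{\pm\mathrm ik_ix}e^{-2\tau_i|p|^2}$, uniformly in $i$.

This subspace is invariant under parity and complex conjugation. It is thus spanned by the leading even and odd eigenfunctions, and up to sign these approach the two Gabor wavelets in $L^2$. The width conditions follow from Lemma 3, as in Corollary 1(b). □

## 6 Discussion

### 6.1 The main idea

Inequality (8) contains the whole argument. Its left side is the decrease in mean square radius that the wavelet property allows between two neighbors. Its first term is the cost of a relative change $\delta$ in the aperture parameter. Its second term is the cost of moving the frequency, which grows when the aperture changes little. Balancing the two gives both the exponent $2$ and the constant $\sqrt2$.

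The resulting law involves neither the input spectrum nor the apertures, which are hard to measure during development. It is stated in the same $(n_x,n_y)$ plane in which [9] compares theory with data.

### 6.2 What remains under the carpet

- **Asymptotics.** Theorem 1 gives no explicit $\epsilon$. It does not contradict the broadly tuned cells simulated in [9], and by itself it does not reject the model on physiological data. Theorem 2 is explicit but needs a power-law spectrum.
- **Lower eigenfunctions.** Inequality (4) uses the maximality of the eigenvalue within a parity class. Other eigenfunctions, and nonlinear learning rules, are not covered.
- **The meaning of a fit.** Outside the regime of Corollary 1(b), the proof uses the width conditions in (1) as well as the $L^2$ error.

### 6.3 Directions for further work

The law holds for every fixed spacing and fails at spacing $C\sqrt{\log n_x}$. We have not determined what happens in between. An effective form of Theorem 1 at the bandwidths of real simple cells would give a test of the model that requires no knowledge of the developmental input.

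## References

[1] L. D. Abreu and M. Dörfler. An inverse problem for localization operators. *Inverse Problems*, 28:115001, 2012.

[2] D. Barbieri, G. Citti, and A. Sarti. How uncertainty bounds the shape index of simple cells. arXiv:1303.0671, 2013.

[3] I. Daubechies. Time-frequency localization operators: a geometric phase space approach. *IEEE Transactions on Information Theory*, 34:605–612, 1988.

[4] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

[5] L. Friedlander and M. Solomyak. On the spectrum of the Dirichlet Laplacian in a narrow strip. *Israel Journal of Mathematics*, 170:337–354, 2009.

[6] R. Linsker. From basic network principles to neural architecture: emergence of orientation-selective cells. *PNAS*, 83:8390–8394, 1986.

[7] D. J. C. MacKay and K. D. Miller. Analysis of Linsker's simulations of Hebbian rules. *Advances in Neural Information Processing Systems*, 2:694–701, 1989.

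[8] E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15:267–273, 1982.

[9] T. Poggio, J. Mutch, J. Leibo, L. Rosasco, and A. Tacchetti (with F. Anselmi). The computational magic of the ventral stream: sketch of a theory (and why some deep architectures work). MIT-CSAIL-TR-2012-035, 2012.

[10] T. Poggio, J. Mutch, F. Anselmi, A. Tacchetti, L. Rosasco, and J. Z. Leibo. Does invariant recognition predict tuning of neurons in sensory cortex? MIT-CSAIL-TR-2013-019, 2013.

[11] C. Quigg and J. L. Rosner. Quantum mechanics with applications to quarkonium. *Physics Reports*, 56:167–235, 1979.

[12] J. P. G. Ramos. Eigenfunctions, free boundaries, and time-frequency localization. arXiv:2607.21590, 2026.

[13] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[14] D. Ringach. Spatial structure and symmetry of simple-cell receptive fields in macaque primary visual cortex. *Journal of Neurophysiology*, 88:455–463, 2002.

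[15] A. L. Yuille, D. M. Kammen, and D. S. Cohen. Quadrature and the development of orientation selective cortical cells by Hebb rules. *Biological Cybernetics*, 61:183–194, 1989.
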